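# Limits of Bayesian Inference for High Dimensional Regression with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors estimate a sparse regression vector at a nearly optimal rate, but their credible intervals inherit the bias of shrinkage. Song and Liang suggested that a consistent Bayesian analysis cannot avoid this, so that inference needs a separate procedure. We prove this for linear contrasts and for every prior, including improper priors and priors built from the design matrix. The obstruction is that the posterior has to learn the error variance. Suppose that $\liminf p/n>2$. Over the unit ball, no posterior is uniformly consistent for both the contrasts and the variance, although moment estimators are $\sqrt n$-consistent for all of them when $p=O(n)$. Over $s$-sparse vectors, a posterior that is consistent for the variance cannot estimate contrasts faster than $\sqrt{s/n}$, up to logarithms, whereas the frequentist rate is $1/\sqrt n$. Shrinkage priors are therefore nearly optimal among all priors. If the variance has a wide range, the barrier starts at $p=n$, and this is sharp. If the variance is known or plugged in, the barrier disappears: one explicit prior then has a log-concave posterior that satisfies a Bernstein–von Mises theorem for every contrast.

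## 1 Introduction

A regression with more covariates than observations is seldom fitted to answer a single question. Consider the model
$$
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}
$$
where $X$ is an $n\times p$ design matrix. An analyst may want the effect of one covariate, the total effect of a group, the mean response at a new point, and the noise level $\sigma$. The first three are linear contrasts $c^T\beta$. A main attraction of the Bayesian approach is that one posterior distribution answers all these questions.

On the frequentist side, the regularization bias in a contrast can be removed by a one-step correction [11, 23, 28]. If the covariates are random with known covariance, each contrast can be estimated at the rate $1/\sqrt n$; see [4] for the role of this knowledge. The correction need not depend on $c$, so a single estimate of $\beta$ serves every contrast. This is a version of the plug-in property of Bickel and Ritov [2].

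On the Bayesian side, spike-and-slab priors contract at the $L_2$ rate $\sqrt{s\log p/n}$ for $s$-sparse coefficients [7]. Song and Liang [22] obtained this rate for a broad class of continuous shrinkage priors, together with consistency for an unknown $\sigma$. Under a beta-min condition they also proved a normal approximation for the nonzero coefficients. Their credible intervals for false covariates are super-efficient, and weak signals are known to be covered poorly under shrinkage [24]. At the end of their Section 2.3, Song and Liang conjectured that super-efficiency always accompanies consistent point estimation. They concluded that correct inference seems to require a separate procedure.

Later work has followed two routes. One tailors the prior to a few coordinates chosen in advance [6, 26]. The other corrects the posterior draws after sampling, so that the resulting law is no longer given by Bayes' rule [8, 27]. The survey [15, Section 6.4] lists the dependence of priors on the inferential target as an open issue. None of these works decides whether a better prior could make such adjustments unnecessary.

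In this paper we show that no prior can do so if the posterior is also to learn $\sigma$. The table gives the uniform rate for a contrast when $\liminf p/n>2$.

| Coefficients | Estimators, $\sigma$ learned | Posteriors, $\sigma$ known | Posteriors, $\sigma$ learned |
|---|---|---|---|
| unit ball, $p=o(n^2)$ | $n^{-1/2}$ | $n^{-1/2}$ | no consistency |
| $s$-sparse, $s\log p=o(n)$ | $n^{-1/2}$ | $n^{-1/2}$ | $\sqrt{s/n}$, up to logarithms |

The lower bounds in the last column are our main results. They do not assume that the prior shrinks, or that the posterior is consistent for $\beta$ in $L_2$ or in prediction. The upper bound in the last cell is that of [22], for designs that meet its conditions.

The closest precedents are the examples of Robins and Ritov [19] and of Ritov, Bickel, Gamst and Kleijn [18], where Bayes procedures fail although simple estimators succeed. The latter paper includes a failure of the plug-in property in white noise. A known remedy in the Robins–Ritov problem is to let the prior depend on the design [17]. We allow this remedy, and we also allow prior mass outside the parameter set. With these freedoms the problem is solvable for known $\sigma$. For unknown $\sigma$, the obstruction lies in Bayes' rule itself.

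Section 2 states the lower bounds. Section 3 shows what estimators and priors can attain. Section 4 discusses computation and gives an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Main Theoretical Results

*Notation.* The dimension $p$ and the sparsity $s$ may depend on $n$. A star marks a true value, and $P^*$ and $E^*$ refer to the law of the data $D_n=(X,y)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $x_j$ for the $j$th column of $X$, and $a_n\prec b_n$ for $a_n/b_n\to0$. Constants $C$ may change between occurrences. Let
$$
\mathcal B_s=\{\beta\in\mathbb R^p:\ \|\beta\|\le1,\ \|\beta\|_0\le s\},
$$
so that $\mathcal B_p$ is the unit ball. The true noise level lies in a fixed interval $\mathcal J=[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$.

### 2.1 Posterior Consistency

A *prior* is any $\sigma$-finite measure $\pi$ for $(\beta,\sigma)$ on $\mathbb R^p\times(0,\infty)$ whose marginal likelihood is positive and finite for almost every $y$. It may depend on $n$, $s$, $\mathcal J$, the law of $X$ and the observed $X$, but not on $y$. We measure its performance on a set $\mathcal B$ by
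$$
H_n(\mathcal B;r,\delta)=\inf_{\beta^*\in\mathcal B,\ \sigma^*\in\mathcal J,\ \|c\|=1}
E^*\pi\big(|c^T(\beta-\beta^*)|\le r,\ |\sigma-\sigma^*|\le\delta\ \big|\ D_n\big).\tag{2.1}
$$
The vector $c$ is deterministic and the infimum is outside the expectation. Thus (2.1) concerns one contrast at a time and asks for no simultaneous coverage. The posterior is uniformly consistent for the contrasts and for $\sigma$ exactly when $H_n(\mathcal B;r_n,\delta_n)\to1$ for some $r_n,\delta_n\to0$.

We first explain informally why this fails. Put
$$
d(\beta)=\frac{\varepsilon^TX(\beta-\beta^*)}{\sigma^*p}.\tag{2.2}
$$
For an estimator $\beta$, the mean of $p\,d(\beta)$ is its number of degrees of freedom [10]. We will show that any estimator that is accurate for all contrasts must have $d(\beta)\approx1$ at certain signals.

Now multiply the noise by $t$. At a parameter with $\sigma\approx\sigma^*$ and $d(\beta)\approx1$, the log-likelihood increases by about $p\,\psi(t)$, where
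$$
\psi(t)=t-1-\frac{n}{2p}(t^2-1).\tag{2.3}
$$
If the posterior sits on such parameters, the log marginal likelihood increases by at least this much. The same reasoning applies when the noise is scaled back. For $t$ near one, the round trip gains $p\{\psi(t)+\psi(1/t)\}\approx(p-2n)(t-1)^2$. Since it ends at the original data, a positive gain is impossible.

We use the following conditions on the design.

- $A_1(1)$: $X=Z\Sigma^{1/2}$ is independent of $\varepsilon$. The entries of $Z$ are i.i.d. with mean zero, variance one and sub-Gaussian norm at most a constant $L$.
- $A_1(2)$: $\Sigma$ is known and has its eigenvalues in $[1/L,L]$. We write $\Theta=\Sigma^{-1}$.
- $A_1(3)$: $\log p\prec n$.

**Remark:** Gaussian designs and random sign designs are included. The lower bounds use only that $\|X\|^2\le Cp$ and $\max_j\|x_j\|^2\le Cn$ with probability tending to one.

**Theorem 2.1 (No consistent posterior).** *Assume $A_1$. Take any sequence of priors and any $r_n,\delta_n\to0$.*

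*(a) If $\liminf p/n>2$, then $H_n(\mathcal B_p;r_n,\delta_n)\to0$.*

*(b) If $\liminf p/n>1$, there are constants $R<\infty$ and $\kappa>0$, depending only on this lower limit, such that $\sigma_+/\sigma_-\ge R$ implies $\limsup H_n(\mathcal B_p;r_n,\delta_n)\le1-\kappa$.*

For example, take a standard Gaussian design with $p=3n$, and suppose that $\sigma^*$ is known to within one percent. Every contrast and $\sigma^*$ can be estimated at the rate $1/\sqrt n$ (Proposition 3.1). Yet each prior has a truth and a contrast at which its posterior gives vanishing mass to the correct answer.

### 2.2 Contraction Rates under Sparsity

Sparsity restores consistency, but it does not restore the frequentist rate. We assume

- $A_2$: $s\to\infty$ and $s\log p\prec n$,

and define
$$
\rho_n=\frac1{\log s}\sqrt{\frac{s}{n\log p}}.\tag{2.4}
$$

**Theorem 2.2 (Rate barrier).** *Assume $A_1$ and $A_2$. Take any sequence of priors, any $\delta_n\to0$ and any $r_n\prec\rho_n$. Then both conclusions of Theorem 2.1 hold with $\mathcal B_s$ in place of $\mathcal B_p$.*

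If $s=n^a$ with $0<a<1$ and $p$ is polynomial in $n$, every posterior that learns $\sigma$ loses a factor $n^{a/2-o(1)}$ against the rate $1/\sqrt n$. Near the largest sparsity allowed by $A_2$, no polynomial rate remains.

**Remark:** The bad contrast need not be dense. The proof shows that it can be chosen $s$-sparse whenever the posterior root mean square error per coordinate, $\|\beta-\beta^*\|/\sqrt p$, is uniformly $o_P(\rho_n)$.

**Remark:** Both theorems also hold when the likelihood is raised to a power $\alpha_n$ with $\alpha_np\to\infty$. The only change in the proof is that the exponent in Lemma A.4 is multiplied by $\alpha_n$.

### 2.3 Coverage of Credible Intervals

Fix $\alpha\in(0,1)$. For each $c$, let $CI(c)$ be any interval to which the posterior of $c^T\beta$ gives probability at least $1-\alpha$.

**Corollary 2.3.** *Assume $A_1$, $A_2$ and $\liminf p/n>2$. Suppose that the posterior of $\sigma$ is consistent at each fixed $\sigma^*\in\mathcal J$, uniformly over $\beta^*\in\mathcal B_s$. Then, for every $r_n\prec\rho_n$,*
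$$
\inf_{\beta^*\in\mathcal B_s,\ \sigma^*\in\mathcal J,\ \|c\|=1}P^*\big(c^T\beta^*\in CI(c)\ \text{ and }\ \mathrm{length}(CI(c))\le r_n\big)\to0 .
$$
*The same holds on $\mathcal B_p$ for every $r_n\to0$.*

In particular, once $\sqrt n\rho_n\to\infty$, credible intervals whose lengths are uniformly $O_P(1/\sqrt n)$ have worst-case coverage tending to zero, at every nominal level. For contrasts, the separate procedure anticipated in [22] is therefore necessary.

## 3 Attainable Rates

This section shows that neither the statistical problem nor the estimation of contrasts alone is responsible for the lower bounds. Let $X_i$ be the $i$th row of $X$, written as a column, and put
$$
\gamma=p/n,\qquad G=X^TX/n-\Sigma .
$$

### 3.1 Moment Estimators and Simple Priors

Consider the estimators
$$
\hat\beta=\frac1n\Theta X^Ty,\qquad
\hat\sigma^2=\frac{\|y\|^2}n-\frac1{n(n-1)}\sum_{i\ne k}y_iy_kX_i^T\Theta X_k .
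$$
The second is a version of Dicker's estimator [9]. The following facts are standard.

**Proposition 3.1.** *Under $A_1$, uniformly over $\beta^*\in\mathcal B_p$, $\sigma^*\in\mathcal J$ and $\|c\|=1$,*
$$
E^*\{c^T(\hat\beta-\beta^*)\}^2\le \frac Cn,\qquad E^*(\hat\sigma^2-\sigma^{*2})^2\le C\Big(\frac1n+\frac p{n^2}\Big).
$$
*If $s\log p\prec n$, the mean squared residual of least squares over $\{\|\theta\|_1\le\sqrt s\}$ is uniformly consistent for $\sigma^{*2}$ on $\mathcal B_s$.*

A posterior can match the first of these rates if $p<n$, or if it need not learn $\sigma$.

**Proposition 3.2.** *Assume $A_1$.*

*(a) If $\limsup p/n<1$, the prior $d\beta\,d\sigma/\sigma$ has $H_n(\mathcal B_p;M_n/\sqrt n,M_n/\sqrt n)\to1$ for every $M_n\to\infty$.*

*(b) For any $p$, fix $\sigma$ at a constant $\tau$ and give $\beta$ the improper density $\exp\{n\beta^TG\beta/(2\tau^2)\}$. The posterior is $N(\hat\beta,\tau^2\Theta/n)$. It contracts at the rate $1/\sqrt n$ for every contrast, uniformly over $\mathcal B_p\times\mathcal J$.*

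Part (a) shows that the threshold in Theorem 2.1(b) is sharp. Part (b) shows that the requirement on $\sigma$ cannot be dropped from (2.1).

Theorem 2.2 is sharp up to logarithms. For a random sign design, the polynomial-tailed priors of [22] give $\|\beta-\beta^*\|=O_P(\sqrt{s\log p/n})$ and a consistent posterior for $\sigma$. See Theorems 2.1 and 3.1 of that paper and the first theorem of its appendix. By the Cauchy–Schwarz inequality, the same rate holds for every contrast. When $\liminf p/n>2$, no prior that learns $\sigma$ can improve on it by more than a factor of order $\log s\log p$.

### 3.2 A Truncated Gaussian Posterior

The posterior in Proposition 3.2(b) is not calibrated. Its center contains the error $\Theta G\beta^*$, which its spread ignores. A truncation removes this error. For a working noise level $\tau$, consider the prior
$$
\pi_\tau(\beta)\propto\exp\Big\{\frac{n\beta^TG\beta}{2\tau^2}\Big\}\,1(\|G\beta\|_\infty\le\lambda),
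\qquad \lambda=\lambda_0\gamma\sqrt{\frac{\log p}n}.\tag{3.1}
$$
It is proper whenever $G$ is nonsingular, and it depends on neither $s$ nor $c$. Let $\pi_\tau(\cdot\mid D_n)$ be its posterior when $\sigma$ is fixed at $\tau$. Define the oracle center $\tilde\beta=\beta^*+\sigma^*\Theta X^T\varepsilon/n$.

**Theorem 3.3 (Shape approximation).** *Assume $A_1$, $p\ge n$, $s\ge1$ and $s\log p\prec\sqrt n$. Let $\lambda_0$ be a sufficiently large constant. The following holds with probability tending to one, uniformly over $\beta^*\in\mathcal B_s$, $\sigma^*\in\mathcal J$ and $\|c\|=1$. For all $\tau\in\mathcal J$, the law of*
$$
\frac{\sqrt n\,c^T(\beta-\tilde\beta)}{\tau\sqrt{c^T\Theta c}}
$$
*under $\pi_\tau(\cdot\mid D_n)$ is within Wasserstein-1 distance $Cs\log p/\sqrt n$ of $N(0,1)$.*

*Consequently, if $\tau=\sigma^*$, or if $\tau\in\mathcal J$ is a uniformly consistent estimator of $\sigma^*$, the equal-tailed credible interval for $c^T\beta$ has coverage tending to its nominal level uniformly. Its length is $O_P(1/\sqrt n)$.*

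No beta-min condition is needed. The sparsity requirement is the one that [26] uses for a single coordinate. Here one prior serves every contrast, including dense ones.

Theorem 3.3 and Corollary 2.3 separate two treatments of the variance. Plugging in an estimate of $\sigma$ can give valid intervals of length $O(1/\sqrt n)$ for all contrasts. In the range of the corollary with $\sqrt n\rho_n\to\infty$, learning $\sigma$ by Bayes' rule cannot.

## 4 Bayesian Computation and an Illustrative Example

The posterior of (3.1) is $N(\hat\beta,\tau^2\Theta/n)$ restricted to the polyhedron $\{\|G\beta\|_\infty\le\lambda\}$. It is log-concave, so the samplers of [14] apply. The constraint resembles that of the Dantzig selector [5], but it does not involve $y$. By convex duality, the posterior mode is the one-step estimator
$$
\hat\theta+\frac1n\Theta X^T(y-X\hat\theta),\qquad
\hat\theta\in\arg\min_\theta\Big\{\tfrac12\big\|\Theta^{1/2}(X^Ty/n-G\theta)\big\|^2+\lambda\|\theta\|_1\Big\}.
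$$
The sparse pilot estimate $\hat\theta$ is the Lagrange multiplier of the constraint.

To see the obstruction in closed form, try to learn $\sigma$ with the joint prior density $\exp\{n\beta^TG\beta/(2\sigma^2)\}$ on $\mathbb R^p\times\mathcal J$. Integrating out $\beta$ gives
$$
\log\pi(\sigma\mid D_n)=\text{const}+(p-n)\log\sigma+\frac{\|Z^Ty\|^2/n-\|y\|^2}{2\sigma^2}.
$$
At $\beta^*=0$, the terms that involve $\sigma$ equal
$$
(p-n)\Big\{\log\sigma+\frac{\sigma^{*2}}{2\sigma^2}\Big\}+o_P(p).
$$
The leading term is maximized at $\sigma^*$ when $p<n$ and minimized there when $p>n$. Theorem 2.1 shows that no change of prior repairs this without losing the contrasts.

## 5 Conclusion

We have shown that in high dimensional regression one posterior cannot both learn the noise level and estimate every contrast at the frequentist rate. Without sparsity it cannot even be uniformly consistent. With sparsity, the rate of the shrinkage priors of Song and Liang is the best that any prior can attain, up to logarithms. Faster inference requires a concession, such as tailoring the prior to the contrast, correcting the draws, or supplying $\sigma$ from outside.

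Some questions are not settled here. A logarithmic gap remains in the sparse rate. We do not know the exact threshold between $p=n$ and $p=2n$ for a narrow interval $\mathcal J$. Finally, our lower bounds range over contrasts. They establish the conclusion that Song and Liang drew from their conjecture, but they make no claim about super-efficiency of individual coordinates.

## Appendix A. Proof of the main theorems

We begin with the classical results that are used below.

**Lemma A.1.**

*(a) (Bernstein) A real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le(m/a)\max_{[-a,a]}|P|$.*

*(b) (Mecke; [12, Chapter 4]) If $N$ is a Poisson process with finite intensity $\nu$, then $E\sum_{x\in N}F(x,N)=\int EF(x,N+\delta_x)\,\nu(dx)$ for integrable $F$. The analogous formula for ordered pairs of different points holds with $N+\delta_x+\delta_{x'}$ and $\nu\otimes\nu$.*

*(c) (Schur) For positive semidefinite $A$ and $B$, the entrywise product satisfies $\|A\circ B\|\le\|B\|\max_jA_{jj}$.*

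*(d) (Prékopa [16]) Integrating a log-concave function over some of its arguments gives a log-concave function.*

*(e) If $\zeta$ is a standard normal vector and $K=-K$ is measurable, then $P(\zeta\in K+h)\ge e^{-\|h\|^2/2}P(\zeta\in K)$.*

**Lemma A.2.** *Assume $A_1$ and $p\ge n$, and put $M=G\Theta G$. There are $C,c_0>0$ such that each of the following has probability tending to one.*

*(a) $\|Z\|^2\le Cp$, $\|X\|^2\le Cp$ and $\max_j\|x_j\|^2\le Cn$.*

*(b) $\|Gv\|_\infty\le C\|v\|\sqrt{\log p/n}$ for a given vector $v$. The convergence is uniform in $v$.*

*(c) $\frac12\gamma\,\eta^T\Sigma\eta\le\eta^TM\eta\le\frac32\gamma\,\eta^T\Sigma\eta$ for all $\eta$ with $\|\eta\|_0\le c_0n/\log p$.*

*Proof.* By [25, Theorem 5.39], $\|Z\|\le C\sqrt p$ outside an event of probability $2e^{-cp}$. The rest of (a) and (b) follows from Bernstein's inequality for sub-exponential sums and a union bound over $j$.

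For (c), fix a unit vector $v$. Let $Z_i$ be the rows of $Z$, and put $Y_i=(Z_i^Tv)Z_i-v$ and $S_k=\sum_{i\le k}Y_i$. Then
$$
\|S_n\|^2=\sum_i\|Y_i\|^2+2\sum_iY_i^TS_{i-1}.
$$
Let $\delta=1/20$. Outside an event of probability $Ce^{-cn}$, we have $\|Z\|\le C\sqrt p$, and $\|Zv\|^2/n$ and all $\|Z_i\|^2/p$ lie in $[1-\delta,1+\delta]$. The first sum then lies between $(1-\delta)^2np$ and $(1+\delta)^2np$, up to $O(n)$. Also $\max_k\|S_k\|\le\|Z\|\|Zv\|+n\le C_1\sqrt{np}$.

The variables $Y_i^TS_{i-1}1(\|S_{i-1}\|\le C_1\sqrt{np})$ are martingale differences with conditional sub-exponential norm at most $C\sqrt{np}$. Their sum exceeds $\delta n\sqrt{np}\le\delta np$ in absolute value with probability at most $2e^{-cn}$. Hence
$$
P\Big(\big|\gamma^{-1}\|(Z^TZ/n-I)v\|^2-1\big|>\tfrac14\Big)\le Ce^{-cn}.
$$
Now $\eta^TM\eta=\|(Z^TZ/n-I)\Sigma^{1/2}\eta\|^2$. Apply the last bound on $1/4$-nets of the unit spheres of the spaces $\Sigma^{1/2}\mathbb R^J$ with $|J|=k=\lfloor c_0n/\log p\rfloor$. There are at most $(9p)^k$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. This proves (c) for small $c_0$. $\square$

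The next lemma applies to any estimator. For given $\beta^*$ and $c$, write
$$
A(r)=\{\beta:\ \|\beta-\beta^*\|\le r\sqrt p,\ \ |c^T(\beta-\beta^*)|\le r\}.
$$

**Lemma A.3.** *Assume $A_1$ and $p\ge n$. Let $(\mathcal B,\rho)$ be $(\mathcal B_p,1)$ or, under $A_2$, $(\mathcal B_s,\rho_n)$. There is a random pair $(\beta^*,c)$, independent of $(X,\varepsilon)$, with $\|c\|=1$ and $P(\beta^*\in\mathcal B)\to1$, which has the following property. Fix $\sigma^*>0$ and $\eta>0$, let $r=r_n\prec\rho$, and let $\beta$ be any randomized estimator based on $X$ and $y=X\beta^*+\sigma^*\varepsilon$. Then*
$$
P\big(\beta\in A(r),\ |d(\beta)-1|>\eta\big)\to0 .
$$
*In the sparse case, also $P(\|c\|_0\le s)\to1$.*

*Proof.* Increasing $r$ enlarges the event, so assume $r\ge\rho p^{-1/4}$. Condition on the randomization and on an $X$ that satisfies Lemma A.2(a). All bounds below are uniform in these. Put
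$$
\beta^\circ=\beta\,1(\|\beta\|\le2r\sqrt p),\qquad d^\circ=\frac{\varepsilon^TX\beta^\circ}{\sigma^*p}.
$$
Then $\beta^\circ$ is a bounded function of $y$. In both constructions, $\|\beta^*\|\le\min(1,r\sqrt p)$ with probability tending to one. On that event $\beta^\circ=\beta$ whenever $\beta\in A(r)$, and $\varepsilon^TX\beta^*/p=O_P(p^{-1/2})$. It therefore suffices to show that $d^\circ=1+o_P(1)$ on $\{\beta\in A(r)\}$.

**Part I: the unit ball.** Take $\beta^*\sim N(0,I_p/(4p))$ and $c=\beta^*/\|\beta^*\|$. The vector
$$
W=4\beta^*-\frac{X^T\varepsilon}{\sigma^*p}
$$
is jointly Gaussian with $y$, and $\mathrm{Cov}(W,y)=X^T/p-X^T/p=0$. So $W$ is independent of $\beta^\circ$. Its covariance matrix has norm at most $C/p$, which gives $W^T\beta^\circ=O_P(r)$. On $\{\beta\in A(r)\}$,
$$
d^\circ=4\beta^{*T}\beta^\circ-W^T\beta^\circ=4\|\beta^*\|^2+O_P(r)=1+o_P(1).
$$

**Part II: a sparse signal and its contrast.** We obtain the law of the signal sizes by polynomial duality, a device used for lower bounds in [13]. Let $a=(\log p)^{-1/2}$ and $m=\lceil\log s\rceil$. By Lemma A.1(a) and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-a,a]$, with total variation $T\le m/a$, such that
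$$
\int P\,d\mu=P'(0)\quad\text{for all polynomials $P$ of degree at most $m$}.\tag{A.1}
$$
Write $d\mu=T\omega\,d\varpi$, where $\varpi$ is a probability measure and $\omega(t)\in\{-1,1\}$. Since $r\prec\rho_n$,
$$
e_n:=Tr\sqrt{n/s}\to0 .
$$

Let $h=s/2$. Let $N$ be a Poisson process of points $x=(j,t)$, whose intensity $\nu$ is $h$ times the product of the uniform law on $\{1,\dots,p\}$ and $\varpi$. Define
$$
\beta_j^*=\frac1{\sqrt n}\sum_{t:\,(j,t)\in N}t,\qquad w_j=\sum_{t:\,(j,t)\in N}\omega(t),\qquad c=\frac w{\|w\|},
$$
with any fixed unit vector as $c$ if $w=0$. With probability tending to one, $N$ has at most $s$ points. Let $N_j$ count the points with first entry $j$. Then $E\sum_jN_j^2\le2h$, so $\|w\|^2=O_P(s)$ and $\|\beta^*\|^2=O_P(a^2s/n)$. This gives the bound on $\|\beta^*\|$ claimed above.

The variables $\sqrt n\,w_j\beta_j^*$ are i.i.d. By (A.1), $\int d\mu=0$ and $\int t\,d\mu=1$, so their mean is $h/(pT)$. Their second moment is at most $a^2EN_j^4\le15a^2h/p$. Thus $(T/h)\sqrt n\,w^T\beta^*$ has mean one and variance at most $15m^2/h\to0$. In particular, $w\ne0$ with probability tending to one.

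Put $b=\sqrt n\,\beta^\circ$, so that $\|b\|^2\le4npr^2$. On $\{\beta\in A(r)\}$ we obtain
$$
U:=\frac Th\,w^Tb=1+o_P(1)+O_P(e_n)=1+o_P(1).\tag{A.2}
$$

**Part III: from the contrast to all coordinates.** We show that $U-d^\circ=o_P(1)$. Let
$$
u_j=\frac{x_j}{\sigma^*\sqrt n},\qquad z_j=u_j^T\varepsilon,\qquad \Gamma_{jk}=u_j^Tu_k,\qquad \ell(j,t)=\exp\{tz_j-t^2\Gamma_{jj}/2\}.
$$
Then $y/\sigma^*=\varepsilon+\sum_{(j,t)\in N}tu_j$ and $d^\circ=p^{-1}\sum_jb_jz_j$. Moreover $\Gamma_{jj}\le C$ and $\|\Gamma\|\le Cp/n$.

Let $\Lambda=\exp(a\max_j|z_j|)$, which bounds $\ell$. For fixed $k$ and $q=\log p$,
$$
E\Lambda^k\le\Big(\sum_jEe^{qka|z_j|}\Big)^{1/q}\le(2p)^{1/q}e^{Cqk^2a^2}\le C_k .
$$
Put $f(j,t)=(T/h)\omega(t)b_j$. Then $U=\sum_{x\in N}f(x)$, and we compare it with $V=\int f\ell\,d\nu$.

Adding the point $(j,t)$ to $N$ changes $y$ exactly as adding $tu_j$ to $\varepsilon$ does. The latter shift has likelihood ratio $\ell(j,t)$. Lemma A.1(b) therefore gives
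$$
E\sum_{x\in N}F(x,y,\varepsilon)=E\int F(x,y,\varepsilon-tu_j)\,\ell(x)\,\nu(dx).\tag{A.3}
$$
For two points $x=(j,t)$ and $x'=(k,t')$, the likelihood ratio is $\ell(x)\ell(x')e^{-tt'\Gamma_{jk}}$. Set
$$
J=E\iint f(x)f(x')\ell(x)\ell(x')e^{-tt'\Gamma_{jk}}\,\nu(dx)\nu(dx').
$$
The function $f$ depends on $(N,\varepsilon)$ only through $y$. Hence $EU^2=E\int f^2\ell\,d\nu+J$. Replacing $\varepsilon$ by $\varepsilon-tu_j$ multiplies $\ell(x')$ by $e^{-tt'\Gamma_{jk}}$, so (A.3) also gives $EUV=J$. Therefore
$$
E(U-V)^2=E\int f^2\ell\,d\nu+E\iint f(x)f(x')\ell(x)\ell(x')\big(1-e^{-tt'\Gamma_{jk}}\big)\,\nu(dx)\nu(dx').\tag{A.4}
$$
This is an instance of the variance formula for point process innovations [1].

The first term of (A.4) is at most $T^2E(\Lambda\|b\|^2)/(hp)\le Ce_n^2$. For the second, fix $t$ and $t'$ and expand the exponential. By Lemma A.1(c), the matrix with entries $1-e^{-tt'\Gamma_{jk}}$ has norm at most
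$$
\sum_{l\ge1}\frac{a^{2l}C^{l-1}\|\Gamma\|}{l!}\le \frac{Cp}n .
$$
The second term is therefore at most $(T^2/p^2)(Cp/n)E(\Lambda^2\|b\|^2)\le CT^2r^2\le Ce_n^2$, because $s\le n$. Thus $U-V=o_P(1)$.

Finally, $V=p^{-1}\sum_jb_j\int\ell(j,t)\,\mu(dt)$. The function $\ell(j,\cdot)$ is entire, has derivative $z_j$ at zero, and is bounded by $C\Lambda^3$ on the complex circle $|t|=3a$. By Cauchy's estimates, it differs on $[-a,a]$ from its Taylor polynomial of degree $m$ by at most $C\Lambda^33^{-m}\le C\Lambda^3/s$. By (A.1),
$$
|V-d^\circ|\le\frac{\|b\|_1}p\cdot\frac{CT\Lambda^3}s\le C\Lambda^3e_n=o_P(1).
$$
With (A.2), this proves the lemma. $\square$

The next lemma is the only place where Bayes' rule enters the lower bounds. It is a form of cyclic monotonicity [20] for the marginal likelihood. Given $(X,\beta^*,\varepsilon)$ and noise levels $\sigma_i$, put $y^{(i)}=X\beta^*+\sigma_i\varepsilon$. Let $d_i$ be (2.2) with $\sigma^*=\sigma_i$, and define
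$$
E_i=\{(\beta,\sigma):\ |\sigma/\sigma_i-1|\le\eta,\ |d_i(\beta)-1|\le\eta\},\qquad q_i=\pi(E_i\mid X,y^{(i)}).
$$

**Lemma A.4.** *Fix $\sigma_1,\dots,\sigma_K>0$ and put $\sigma_{K+1}=\sigma_1$. Let $p\ge n$, $0<\eta<1/2$ and $|\|\varepsilon\|^2/n-1|\le\eta$. If the marginal likelihoods $m_i$ at $y^{(i)}$ are positive and finite, then*
$$
\prod_{i=1}^Kq_i\le\exp\Big\{-p\sum_{i=1}^K\psi(\sigma_{i+1}/\sigma_i)+C\eta p\Big\},
$$
*where $C$ depends only on the $\sigma_i$.*

*Proof.* Let $f_{\beta,\sigma}$ be the likelihood and let $t=\sigma_{i+1}/\sigma_i$. On $E_i$,
$$
\log\frac{f_{\beta,\sigma}(y^{(i+1)})}{f_{\beta,\sigma}(y^{(i)})}
=\frac{\sigma_i^2}{\sigma^2}\Big\{p\,d_i(\beta)(t-1)-\frac{\|\varepsilon\|^2}2(t^2-1)\Big\}\ge p\{\psi(t)-C\eta\}.
$$
Integrating over $E_i$ against the prior gives $m_{i+1}\ge m_iq_i\,e^{p\{\psi(t)-C\eta\}}$. Multiply these inequalities over $i$ and cancel the $m_i$. $\square$

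**Proof of Theorems 2.1 and 2.2.** Let $(\mathcal B,\rho)$ and the random pair $(\beta^*,c)$ be as in Lemma A.3.

**Part I: choice of noise levels.** In case (a), fix $\gamma_0$ with $2<\gamma_0<\liminf p/n$. For large $n$,
$$
\psi(t)+\psi(1/t)\ge(t+t^{-1}-2)\Big(1-\frac{t+t^{-1}+2}{2\gamma_0}\Big).
$$
The right side is positive for all $t\ne1$ close enough to one. Given any $K$, choose $K$ distinct points $\sigma_i$ in a short enough subinterval of $\mathcal J$, and then choose $\eta$ small. Apply Lemma A.4 to each pair. With probability tending to one, $q_iq_k\le e^{-c_1p}$ for all $i\ne k$, where $c_1>0$. At most one $q_i$ can then exceed $e^{-c_1p/2}$. Hence
$$
\frac1K\sum_{i=1}^KEq_i\le\theta+o(1)\tag{A.5}
$$
with $\theta=1/K$.

In case (b), fix $\gamma_0$ with $1<\gamma_0<\liminf p/n$. For large $n$, we have $\psi(\gamma_0)\ge c_2:=(\gamma_0-1)^2/(2\gamma_0)$. Also $\psi\ge-1$ on $(0,1]$. Choose $K$ with $(K-1)c_2\ge2$, and put $R=\gamma_0^{K-1}$ and $\sigma_i=\gamma_0^{i-1}\sigma_-\in\mathcal J$. The sum in Lemma A.4 is then at least one. For small $\eta$, we get $\prod_iq_i\le e^{-p/2}$ with probability tending to one. So $\min_iq_i\le e^{-p/(2K)}$, and (A.5) holds with $\theta=1-1/K$.

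**Part II: a deterministic truth.** Choose $r'$ with $r_n\prec r'\prec\rho$. Let
$$
F_i(\beta^*,c)=E^*\pi\big(\beta\in A(r'),\ |\sigma-\sigma_i|\le\delta_n\mid D_n\big),
$$
computed at the truth $(\beta^*,\sigma_i)$. A posterior draw is a randomized estimator, so Lemma A.3 gives $EF_i(\beta^*,c)\le Eq_i+o(1)$. Since $P(\beta^*\in\mathcal B)\to1$, (A.5) yields for each $n$ an index $i$ and deterministic $\beta^*\in\mathcal B$ and $c$ with
$$
F_i(\beta^*,c)\le\theta+o(1).
$$
In the sparse case, this $c$ can be taken $s$-sparse.

**Part III: removal of the norm constraint.** Let $g\sim N(0,I_p/p)$ be independent of everything else, and put $c'=(c+g)/\|c+g\|$. With probability tending to one, $\|c+g\|\le3$.

Fix $\beta\notin A(r')$. Then $(c+g)^T(\beta-\beta^*)$ is normal, and either its absolute mean or its standard deviation exceeds $r'$. Once $r'\ge6r_n$, its density on $[-3r_n,3r_n]$ is at most $C/r'$. Thus
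$$
P_g\big(|c'^T(\beta-\beta^*)|\le r_n\big)\le Cr_n/r'+o(1)=o(1),
$$
uniformly over such $\beta$. Averaging over $g$ and using Part II gives
$$
\limsup_n\ \min_{i\le K}\ \inf_{\beta^*\in\mathcal B,\ \|c\|=1}E^*\pi\big(|c^T(\beta-\beta^*)|\le r_n,\ |\sigma-\sigma_i|\le\delta_n\mid D_n\big)\le\theta,\tag{A.6}
$$
where $\sigma^*=\sigma_i$. This proves (b) with $\kappa=1/K$. It also proves (a), because there $K$ is arbitrary. $\square$

**Proof of Corollary 2.3.** Fix $K$ and take the points $\sigma_i$ of case (a), which do not depend on $\delta_n$. By consistency at these finitely many points, there is a sequence $\delta_n\to0$ with $E^*\pi(|\sigma-\sigma_i|>\delta_n\mid D_n)\to0$ uniformly in $i$ and $\beta^*$. On the event in the corollary, $\pi(|c^T(\beta-\beta^*)|\le r_n\mid D_n)\ge1-\alpha$. By Markov's inequality and (A.6), the infimum in the corollary has upper limit at most $1/\{K(1-\alpha)\}$. Let $K\to\infty$. $\square$

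**Proof of Propositions 3.1 and 3.2.** The estimate $c^T\hat\beta$ is the average of the i.i.d. variables $y_ic^T\Theta X_i$. These have mean $c^T\beta^*$ and bounded variance.

The U-statistic in $\hat\sigma^2$ has kernel $y_1y_2Z_1^TZ_2$ and mean $\beta^{*T}\Sigma\beta^*$. Its first projection $y_1X_1^T\beta^*$ has bounded variance. The second moment of the kernel is $\mathrm{tr}\{(Ey_1^2Z_1Z_1^T)^2\}\le Cp$. Its variance is therefore at most $C(1/n+p/n^2)$. The term $\|y\|^2/n$ has mean $\beta^{*T}\Sigma\beta^*+\sigma^{*2}$ and variance at most $C/n$. This gives the second bound.

On $\mathcal B_s$ we have $\|\beta^*\|_1\le\sqrt s$. The constrained least squares estimate $\hat\theta$ thus satisfies
$$
\|X(\hat\theta-\beta^*)\|^2\le4\sigma^*\sqrt s\,\|X^T\varepsilon\|_\infty=o_P(n),
$$
so its mean squared residual is consistent.

For Proposition 3.2(a), the posterior of $\sigma^2$ is the residual sum of squares divided by a $\chi^2_{n-p}$ variable. Given $\sigma$, the posterior of $\beta$ is normal around the least squares estimate, with covariance $\sigma^2(X^TX)^{-1}$. By [21, Theorem 1.1], $\|(X^TX)^{-1}\|\le C/n$ with probability tending to one, and the claim follows. Part (b) follows by completing the square and applying Proposition 3.1. $\square$

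Theorem 3.3 rests on a deterministic result about truncated Gaussian laws. Its condition (A.7) is a form of the restricted eigenvalue condition of [3].

**Lemma A.5.** *Let $D$ be a $p\times p$ matrix, let $S$ be a set of $s$ indices, and let $b\in\mathbb R^p$ be supported on $S$. Put $x(\xi)=x_0+D\xi$, and let $\nu$ be the law on $\mathbb R^p$ with density proportional to*
$$
\exp\{b^TD\xi-\|\xi\|^2/2\}\,1(\|x(\xi)\|_\infty\le\lambda).
$$
*Suppose that $\|x_0\|_\infty\le\lambda/8$, that $E\|D\zeta\|_\infty\le\lambda/8$ for $\zeta\sim N(0,I_p)$, and that for some $\phi>0$,*
$$
\|\eta_S\|_1\le\tfrac18\|\eta_{S^c}\|_1+\frac{\sqrt s}\phi\|D^T\eta\|\qquad\text{for all }\eta .\tag{A.7}
$$
*Then, for every unit vector $v$, the law of $v^T\xi$ under $\nu$ is within Wasserstein-1 distance $\|Dv\|_\infty(20s\lambda/\phi^2+7/\lambda)$ of $N(0,1)$.*

*Proof.* **Part I: tightening the constraints outside $S$ costs little.** Define
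$$
\mathcal Z(t)=E\big[e^{b^TD\zeta}\,1\big(\|x(\zeta)_S\|_\infty\le\lambda,\ \|x(\zeta)_{S^c}\|_\infty\le t\big)\big].
$$
Let $P$ project onto the span of the rows of $D$ indexed by $S$, and let $Q=I-P$. The exponential factor and the constraint on $S$ depend only on $P\zeta$. Condition on a value $P\zeta=z$ that satisfies this constraint. Then $u=(Dz)_S$ has $\|u\|_\infty\le2\lambda$. By (A.7),
$$
u^T\eta_S\le\frac\lambda4\|\eta_{S^c}\|_1+\frac{2\lambda\sqrt s}\phi\|D^T\eta\|\qquad\text{for all }\eta .
$$
The right side is the support function of the compact convex set
$$
\{w+Dh:\ w_S=0,\ \|w\|_\infty\le\lambda/4,\ \|h\|\le2\lambda\sqrt s/\phi\}.
$$
So this set contains $u$, extended by zeros. Hence there is an $h$ with $(Dh)_S=u$, $\|(Dh)_{S^c}\|_\infty\le\lambda/4$ and $\|h\|\le2\lambda\sqrt s/\phi$.

It follows that $Ph=z$ and $x(\zeta)=x_0+Dh+DQ(\zeta-h)$. By the inequalities of Jensen and Markov, $\|DQ\zeta\|_\infty\le\lambda/4$ with probability at least $1/2$. By Lemma A.1(e), the event $\|DQ(\zeta-h)\|_\infty\le\lambda/4$ has conditional probability at least $\frac12e^{-\|h\|^2/2}$. On it, $\|x(\zeta)_{S^c}\|_\infty\le3\lambda/4$. Therefore
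$$
\log\frac{\mathcal Z(\lambda)}{\mathcal Z(3\lambda/4)}\le\log2+\frac{2s\lambda^2}{\phi^2}.\tag{A.8}
$$

**Part II: smoothing.** Put
$$
V_{k,t}(x)=\frac k2\sum_{j\in S}(|x_j|-\lambda)_+^2+\frac k2\sum_{j\notin S}(|x_j|-t)_+^2,\qquad
\mathcal Z_k(t)=Ee^{b^TD\zeta-V_{k,t}(x(\zeta))}.
$$
Let $\nu_k$ be the corresponding law at $t=\lambda$, and let $g(\xi)=(\nabla V_{k,\lambda})(x(\xi))$. By dominated convergence, $\mathcal Z_k(t)\to\mathcal Z(t)$ as $k\to\infty$. Likewise, integrals of functions of linear growth under $\nu_k$ converge to those under $\nu$.

The function $V_{k,t}(x)$ is jointly convex in $(x,t)$. So $\log\mathcal Z_k$ is concave, by Lemma A.1(d). Its derivative at $\lambda$ equals $E_{\nu_k}\|g_{S^c}\|_1$. By (A.8), for large $k$,
$$
E_{\nu_k}\|g_{S^c}\|_1\le\frac4\lambda\log\frac{\mathcal Z_k(\lambda)}{\mathcal Z_k(3\lambda/4)}\le\frac{8s\lambda}{\phi^2}+\frac3\lambda .\tag{A.9}
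$$

**Part III: coupling.** Consider the Langevin diffusion
$$
d\xi_t=\{-\xi_t+D^T(b-g(\xi_t))\}\,dt+\sqrt2\,dB_t,\qquad\xi_0\sim\nu_k .
$$
Its drift is Lipschitz, and it is stationary. Variation of constants gives
$$
\xi_T=e^{-T}\xi_0+\zeta_T+D^T\eta,\qquad \eta=\int_0^Te^{t-T}\{b-g(\xi_t)\}\,dt,\tag{A.10}
$$
where $\zeta_T\sim N(0,(1-e^{-2T})I_p)$. Since $b_{S^c}=0$, the right side of (A.9) bounds $E\|\eta_{S^c}\|_1$. Under $\nu$ we have $\|D\xi\|_\infty\le9\lambda/8$. Applying $D$ to (A.10) thus gives $E\|DD^T\eta\|_\infty\le2\lambda$ for large $k$ and $T$.

By (A.7) and the inequality $\|D^T\eta\|^2\le\|\eta\|_1\|DD^T\eta\|_\infty$,
$$
\|\eta\|_1\le\frac98\|\eta_{S^c}\|_1+\frac12\|\eta\|_1+\frac s{2\phi^2}\|DD^T\eta\|_\infty .
$$
Hence $E\|\eta\|_1\le20s\lambda/\phi^2+7/\lambda$. By (A.10),
$$
E|v^T\xi_T-v^T\zeta_T|\le e^{-T}E|v^T\xi_0|+\|Dv\|_\infty E\|\eta\|_1 .
$$
Let $T\to\infty$ and then $k\to\infty$. $\square$

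**Proof of Theorem 3.3.** We have $X^Ty/n=G\beta^*+\Sigma\tilde\beta$. Substitute $\beta=\tilde\beta+\tau n^{-1/2}\Theta^{1/2}\xi$. The posterior of $\xi$ is then the law of Lemma A.5, with
$$
D=\frac\tau{\sqrt n}G\Theta^{1/2},\qquad x_0=G\tilde\beta,\qquad b=\frac{n\beta^*}{\tau^2},
$$
and any set $S$ of size $s$ that contains the support of $\beta^*$. We verify the hypotheses on events that do not depend on $\tau$.

By Lemma A.2(c), $M_{jj}\le C\gamma$. So $E\|D\zeta\|_\infty\le C\sqrt{\gamma\log p/n}$. Given $X$, the $j$th entry of $G\Theta X^T\varepsilon/n$ is centered normal, with variance at most $\|Z\|^2M_{jj}/n^2\le C\gamma^2/n$. With Lemma A.2(b) for $v=\beta^*$, this gives $\|x_0\|_\infty\le C\gamma\sqrt{\log p/n}$ with probability tending to one. Both bounds are at most $\lambda/8$ if $\lambda_0$ is large.

To check (A.7), let $k=\lfloor c_0n/(2\log p)\rfloor$. Split $S^c$ into blocks $J_1,J_2,\dots$ of size $k$, in decreasing order of $|\eta_j|$. Then $\sum_{i\ge2}\|\eta_{J_i}\|\le\|\eta_{S^c}\|_1/\sqrt k$. Apply Lemma A.2(c) to $\eta_{S\cup J_1}$ and to each later block. The triangle inequality gives
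$$
\|\eta_S\|_1\le\sqrt{\frac{2Ls}\gamma}\,\|M^{1/2}\eta\|+\sqrt3\,L\sqrt{\frac sk}\,\|\eta_{S^c}\|_1 .
$$
Since $s\prec k$, (A.7) holds for large $n$ with $\phi^2=\tau^2\gamma/(2Ln)$.

The standardized contrast equals $v^T\xi$, where $v=\Theta^{1/2}c/\|\Theta^{1/2}c\|$. Lemma A.2(b), applied to $\Theta c$, gives $\|Dv\|_\infty\le C\sqrt{\log p}/n$. Also $20s\lambda/\phi^2+7/\lambda\le Cs\sqrt{n\log p}$. Lemma A.5 now gives the bound $Cs\log p/\sqrt n$.

This bound tends to zero, so the posterior quantiles of the standardized contrast converge to those of $N(0,1)$. Given $X$, the variable $\sqrt n\,c^T(\tilde\beta-\beta^*)$ is centered normal with variance $\sigma^{*2}\|X\Theta c\|^2/n$. This variance is $\sigma^{*2}c^T\Theta c+o_P(1)$, uniformly in $c$ and $\sigma^*$. The claims on coverage and length follow. $\square$
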